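# Drift-Link: The price of phase noise in compressive beam alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive beam training lets a millimeter wave (mmWave) array learn a sparse channel from fewer pilots than it has antennas. It relies on a stable carrier phase, which real oscillators do not provide. We determine what this costs. Consider $n$ antennas, at most $K\ge2$ nonzero beamspace coefficients, an SNR of at least $\rho$ before beamforming, an unknown carrier frequency offset, and Wiener or packet-wise phase noise with a coherence time of $T\ge1$ slots. Training is open-loop and uses $M$ slots under a per-slot power limit, with $C_0K\log(en/K)\le M\le n$ for a universal constant $C_0$. We prove that the smallest fractional loss of beamforming gain that can be guaranteed with probability $0.9$ is, up to universal constants,

$$\min\left\{1,\ \frac{K\log(en/K)}{M\rho}+\frac{K}{MT\rho^{2}}\right\}.$$

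The first term is the coherent rate. The second is the price of phase noise, and no choice of beams avoids it, even if the receiver is told the path directions. The rate is attained by Drift-Link, a randomized polynomial-time scheme that knows $K$, $T$ and $\rho$ and uses one individually controlled two-bit phase shifter per antenna. For $\rho\le1$ and $K\le\sqrt n$, a single feedback message removes the second term.

**Index Terms:** Compressive beam training, phase noise, minimax rate, information percolation, phased arrays, mm-wave.

## I. Introduction

A mmWave link is trained before it enjoys any beamforming gain, so its pilots often arrive below the noise floor. Compressed sensing (CS) recovers a sparse channel from such pilots by combining them coherently. With a perfect oscillator, the best relative error from $M$ pilots is of order $K\log(n/K)/(M\rho)$ [2]. In a real radio, carrier frequency offset (CFO) and phase noise rotate every pilot by an unknown angle.

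Myers, Mezghani and Heath [1] showed that a training sequence can be designed against CFO. Their Swift-Link algorithm orders its beams so that the offset becomes a correctable shift in the beamspace. They set phase noise aside by assuming a short packet, and they object that energy-based methods need a high SNR. This leaves a difficult regime open. Weak pilots call for long training, and long training outlasts the coherence time of the oscillator. Can some training sequence defeat phase noise as well, and if not, what is the least overhead?

Earlier answers are algorithmic. Agile-Link [3] finds path directions from magnitudes, using beams with several arms. Rasekh and Madhow [4] estimate the whole channel from magnitudes with two-bit phase shifters, and support a count of $O(K\log n\log(K\log n))$ measurements by a Gaussian approximation. Partially coherent methods [5], [6] assume one unknown phase per packet. The guarantee in [6] concerns the identification of one element of the support.

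In sparse phase retrieval, designed measurements reach nearly optimal counts [7]–[9], but their entries do not have constant modulus. Cai, Li and Ma [10] give minimax rates for Gaussian measurements with noise added to the intensities. To our knowledge, no earlier work bounds the performance of all training sequences in terms of the coherence time.

In this paper, we find the minimax rate jointly in the array size, sparsity, training length, SNR and coherence time. Our contributions are the following.

- We prove that every open-loop training sequence with a per-slot power limit pays the term $K/(MT\rho^2)$. The proof bounds how much an oscillator can reveal about the relative phase of two signals, using the erasure comparison of Polyanskiy and Wu [11] (see also [12]).
- We construct two-bit beams that locate the paths at the coherent rate for $\rho\le1$, whatever the phase errors. This is why the phase noise term has no logarithm.
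- We use part of the array as a phase reference for the rest. The resulting scheme matches the converse at every SNR when $C_0K\log(en/K)\le M\le n$.
- We show that for $\rho\le 1$ and $K\le\sqrt n$, one feedback message restores the coherent rate.

We study a narrowband channel with perfect timing. The converse covers the Kronecker codebooks of [1], but our scheme sets each phase shifter separately. The constants are not optimized.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\langle\mathbf u,\mathbf w\rangle=\sum_g u(g)\overline{w(g)}$, and $\odot$ is the entrywise product. The vector $\mathbf u_{\mathcal S}$ equals $\mathbf u$ on $\mathcal S$ and zero elsewhere, and $\mathbf e_i$ is a canonical basis vector. We write $\|\mathbf u\|_{(K)}$ for the Euclidean norm of the $K$ entries of largest magnitude, which is itself a norm. Logarithms are natural, $L=\log(en/K)$, and $\mathcal Q=\{1,\mathrm j,-1,-\mathrm j\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

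## II. System and channel model

### A. System model

The transmitter (TX) has $n=N^2$ antennas, indexed by $\mathcal G=\{0,\dots,N-1\}^2$ with addition modulo $N$. In slot $t\in\{1,\dots,M\}$, it applies the weights $\mathbf w_t/\sqrt n$. The *pattern* $\mathbf w_t\in\mathbb C^{\mathcal G}$ satisfies $\|\mathbf w_t\|^2\le n$. A pattern is *two-bit* if its entries lie in $\mathcal Q$. The receiver (RX) observes

$$y[t]=e^{\mathrm j(\epsilon t+\theta[t])}\,U(\mathbf w_t)+v[t],\qquad U(\mathbf w)=\frac{\langle\mathbf h,\mathbf w\rangle}{\sqrt n}. \tag{1}$$

Here $\mathbf h$ is the channel, $\epsilon$ is an unknown CFO, and the $v[t]$ are IID $\mathcal{CN}(0,1)$. The phase noise $\theta$ is independent of $v$ and follows one of two models. All our results hold for both.

- *Wiener model.* The phase $\theta[1]$ is uniform on $[0,2\pi)$, and the increments are independent $\mathcal N(0,1/T)$ variables, with $1\le T\le\infty$.
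- *Packet model* [5], [6]. The phase is constant on consecutive packets of $T$ slots, and is IID uniform across packets.

A scheme is *open-loop* if its patterns are chosen, possibly at random, independently of $\mathbf h$, $\epsilon$, $\theta$ and $v$. The RX knows the patterns. A scheme may depend on $n,K,M,\rho$ and $T$.

### B. Channel model

For $i\in\mathcal G$, let $\mathbf a_i$ be the steering vector with entries $a_i(g)=e^{2\pi\mathrm j\,(i\cdot g)/N}$. The beamspace channel $\mathbf x$ is defined by $\mathbf h=n^{-1/2}\sum_i x_i\mathbf a_i$. With $c_i(\mathbf w)=\langle\mathbf a_i,\mathbf w\rangle/n$, we have

$$U(\mathbf w)=\sum_i c_i(\mathbf w)x_i,\qquad \sum_i|c_i(\mathbf w)|^2\le1,\qquad U(\mathbf a_i)=x_i. \tag{2}$$

The SNR before beamforming is $P=\|\mathbf h\|^2/n=\|\mathbf x\|^2/n$. Let $\mathcal H$ index the $K$ largest entries of $\mathbf x$ in magnitude, and put $\mathrm{tail}_K=\|\mathbf x_{\mathcal H^c}\|^2/\|\mathbf x\|^2$. The channel is *$K$-sparse* if $\mathrm{tail}_K=0$. Off-grid paths enter our guarantees through $\mathrm{tail}_K$.

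### C. The minimax beamforming loss

Beamforming along an estimate $\hat{\mathbf h}$ loses the fraction

$$\ell(\hat{\mathbf h},\mathbf h)=1-\frac{|\langle\hat{\mathbf h},\mathbf h\rangle|^2}{\|\hat{\mathbf h}\|^2\|\mathbf h\|^2}=\min_{z\in\mathbb C}\frac{\|z\hat{\mathbf h}-\mathbf h\|^2}{\|\mathbf h\|^2} \tag{3}$$

of the ideal gain, with $\ell=1$ if $\hat{\mathbf h}=\mathbf 0$. Let $\mathcal E^\star$ be the infimum of all $\delta$ for which some open-loop scheme achieves $\Pr\{\ell\le\delta\}\ge0.9$ for every $\epsilon$ and every $K$-sparse channel with $P\ge\rho$. Define

$$\Psi=\frac{KL}{M\rho}+\frac{K}{MT\rho^2}.$$

**Theorem 1.** *There are universal constants $c,C,C_0>0$ such that, for $K\ge2$, $C_0KL\le M\le n$, $\rho>0$ and $T\ge1$,*

$$c\min\{1,\Psi\}\le\mathcal E^\star\le C\min\{1,\Psi\}.$$

*Proof.* Combine Theorems 2 and 3 below. ∎

The coherent term dominates when $T\rho L\ge1$. In that regime, CFO and phase noise together cost only a constant factor. Below this threshold, the required training grows as $\rho^{-2}$.

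## III. Impact of phase noise on beam alignment

A converse must allow for beams that are very far from omnidirectional. A narrow beam occasionally hits a path and delivers a strong pilot. Rare strong pulses are known to overcome the lack of coherence in communication at low SNR [13]. The next lemma shows why they cannot do so here.

**Lemma 1.** *Let $\sigma$ be a uniform sign, independent of $\theta$ and $v$. For fixed complex sequences $u_t$ and $d_t$, let $y[t]=e^{\mathrm j\theta[t]}(u_t+\sigma d_t)+v[t]$. Then, with $C_\star=1728$,*

$$I(\sigma;\mathbf y)\le C_\star\sum_{s,t}|u_s|^2|d_t|^2e^{-|s-t|/T}. \tag{4}$$

*Proof.* See Appendix A.

The lemma holds at every amplitude. To learn the relative phase of two paths, the RX must hear both within one coherence time. When the path directions are independent and unknown to the TX, the expectation of each product in (4) factors. Only average powers then matter, and beam shaping cannot increase them.

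**Theorem 2.** *Let $K\ge2$ and $n\ge32K$. The following hold for every $M$, even if the RX knows that $\epsilon=0$.*

*(a) We have $\mathcal E^\star\ge c\min\{1,\Psi\}$. The bound $c\min\{1,K/(MT\rho^2)\}$ remains valid if the RX is told the support of $\mathbf x$.*

*(b) There is a distribution on channels with $K$ paths of equal strength and $P=\rho$ under which every open-loop scheme satisfies*

$$\mathbb E[1-\ell]\le\frac1K+C\sqrt{\frac{MT\rho^2}{K}}.$$

*Proof.* See Appendix A.

Pointing at one of the $K$ paths already collects the fraction $1/K$. Part (b) limits the gain from combining paths when $M$ is small compared with $K/(T\rho^2)$.

## IV. Directions without phase: Multi-armed beams for two-bit arrays

The first stage of Drift-Link finds the path directions from magnitudes. It combines multi-armed beams [3] with the median estimate of CountSketch [14], which was used for phaseless data in [9]. To work at low SNR, we need two-bit beams that put a constant fraction of their power into pairwise independent directions.

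### A. Beam construction

Suppose that $|z(g)|\le1/\sqrt2$ for all $g$. Each $z(g)$ then lies in the convex hull of $\mathcal Q$. We *round* $\mathbf z$ by drawing $w(g)\in\mathcal Q$ independently with mean $z(g)$. The leakage $\Lambda=U(\mathbf w)-U(\mathbf z)$ is a sum of independent bounded terms. Given $\mathbf z$, it satisfies

$$\mathbb E\Lambda=0,\qquad\mathbb E|\Lambda|^2\le P,\qquad\mathbb E|\Lambda|^4\le CP^2. \tag{5}$$

To obtain a bounded $\mathbf z$, we run the Golay–Rudin–Shapiro recursion [15], [16] with random frequencies. Let $R=2^q\le n$. Draw $d_0,\dots,d_q$ uniformly from $\mathcal G$, and draw uniform signs $\zeta_1,\dots,\zeta_q$, all independently. Set $\mathbf f_0=\mathbf f_0'=\mathbf a_{d_0}$ and

$$\mathbf f_p=\mathbf f_{p-1}+\zeta_p\,\mathbf a_{d_p}\odot\mathbf f'_{p-1},\qquad \mathbf f'_p=\mathbf f_{p-1}-\zeta_p\,\mathbf a_{d_p}\odot\mathbf f'_{p-1}.$$

The parallelogram law gives $|f_p(g)|^2+|f_p'(g)|^2=2^{p+1}$. Hence $\mathbf z=\mathbf f_q/(2\sqrt R)$ can be rounded. We call the result an *$R$-armed pattern*. Expanding the recursion gives

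$$U(\mathbf z)=\frac1{2\sqrt R}\sum_{s\in\{0,1\}^q}\pm\,\zeta^s x_{i_s},\qquad i_s=d_0+\sum_{p=1}^q s_pd_p, \tag{6}$$

where $\zeta^s=\prod_p\zeta_p^{s_p}$ and the signs $\pm$ are deterministic. The set of *arms* is $\mathcal A=\{i_s\}$.

**Lemma 2.** *An $R$-armed pattern satisfies $\mathbb E|U(\mathbf w)|^2\le2P$. For $i\ne i'$, we have $\Pr\{i\in\mathcal A\}\ge R/(2n)$ and $\Pr\{i,i'\in\mathcal A\}\le R^2/n^2$. Moreover,*

$$\Pr\left\{\left|\,|U(\mathbf w)|-\frac{|x_i|}{2\sqrt R}\right|>6\sqrt P\ \middle|\ i\in\mathcal A\right\}\le0.07. \tag{7}$$

*Proof.* For $s\ne s'$, the difference $i_s-i_{s'}$ contains some $d_p$ with coefficient $\pm1$, so it is uniform. Because of $d_0$, the index $i_s$ is uniform and independent of this difference. The $i_s$ are therefore pairwise independent. The Bonferroni and union bounds give the two estimates on $\mathcal A$.

The variables $\zeta^s$ are orthonormal, and $\mathbb E|x_{i_s}|^2=P$. By (5) and (6), $\mathbb E|U(\mathbf w)|^2\le P/4+P$.

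Given $i_s=i$, every other $i_{s'}$ is still uniform. Thus $U(\mathbf w)$ minus its $s$-th term has conditional second moment at most $5P/4$. By Markov's inequality and a union bound over $s$, the probability that $i\in\mathcal A$ and the deviation in (7) occurs is at most $(R/n)(5/144)$. Dividing by $R/(2n)$ proves (7). ∎

### B. Screening

Let $R$ be the power of two in $[150nL/M,\,300nL/M)$. The TX sends $\lfloor M/2\rfloor$ independent $R$-armed patterns, one per slot. The *score* $\xi_i$ is $2\sqrt R$ times the median of $|y[t]|$ over the slots in which $i$ is an arm. It is zero if there is no such slot. The RX keeps the set $\mathcal S$ of the $2K$ highest scores. Put

$$\Psi_0=\frac{KL}{M}\left(1+\frac1\rho\right),\qquad\Delta=2\sqrt R\,(6\sqrt P+2).$$

For $P\ge\rho$, we have $K\Delta^2\le C\Psi_0\|\mathbf x\|^2$.

**Lemma 3.** *Let $300KL\le M\le n$ and $P\ge\rho$, and let the phase errors be arbitrary. For each $i$, $\Pr\{|\xi_i-|x_i||>\Delta\}\le e^{-10L}$. With probability at least $0.99$,*

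$$\|\mathbf x_{\mathcal S^c}\|^2\le C(\Psi_0+\mathrm{tail}_K)\|\mathbf x\|^2. \tag{8}$$

*Proof.* Fix $i$. Call a slot with $i\in\mathcal A$ bad if the deviation in (7) occurs or $|v[t]|>2$, and good otherwise. Given $i\in\mathcal A$, a slot is bad with probability at most $0.07+e^{-4}<0.1$. In a good slot, $2\sqrt R|y[t]|$ is within $\Delta$ of $|x_i|$.

Let $X_t$ be $1$ for a bad slot, $-1$ for a good slot, and $0$ if $i\notin\mathcal A$. These variables are independent, and

$$\mathbb E\,3^{X_t}\le1-0.4\Pr\{i\in\mathcal A\}\le e^{-R/(5n)}.$$

The score is within $\Delta$ of $|x_i|$ when $\sum_tX_t<0$. There are at least $M/3$ slots, so this fails with probability at most $e^{-MR/(15n)}\le e^{-10L}$.

Let $\mathcal B$ be the set of indices whose scores are not within $\Delta$. Since $e^{-10L}\le10^{-3}K/n$, Markov's inequality gives $|\mathcal B|\le K$ and $\|\mathbf x_{\mathcal B}\|^2\le(K/n)\|\mathbf x\|^2$ with probability at least $0.99$.

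On this event, put $\mathcal M=\mathcal H\setminus(\mathcal S\cup\mathcal B)$. Then

$$|\mathcal S\setminus(\mathcal H\cup\mathcal B)|\ge2K-(K-|\mathcal M|)-K=|\mathcal M|.$$

We can therefore match each $i\in\mathcal M$ to a distinct $i'\in\mathcal S\setminus(\mathcal H\cup\mathcal B)$. As $\xi_i\le\xi_{i'}$, we have $|x_i|\le|x_{i'}|+2\Delta$. Since $\mathcal S^c\subseteq\mathcal H^c\cup\mathcal M\cup\mathcal B$, it follows that

$$\|\mathbf x_{\mathcal S^c}\|^2\le3\|\mathbf x_{\mathcal H^c}\|^2+8K\Delta^2+\|\mathbf x_{\mathcal B}\|^2.$$

Finally, $K/n\le\Psi_0$. ∎

## V. Drift-Link's strategy for the path phases

### A. Dwells and CFO estimation

For a small universal constant $c_0<1$, set

$$\tau=\max\{1,\lfloor\min\{c_0T,1/\rho\}\rfloor\},\qquad B=\lfloor M/(8\tau)\rfloor.$$

A *dwell* holds one pattern for $\tau$ consecutive slots. The second and third stages are allotted $B$ dwells each. In the packet model, a dwell that would cross a packet boundary is postponed to the next packet. This wastes fewer than $\tau$ slots per dwell, so each stage fits in $M/4$ slots. For a dwell that starts at $t_0$, define

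$$Y(\omega)=\tau^{-1/2}\sum_{s=0}^{\tau-1}y[t_0+s]e^{-\mathrm j\omega s}.$$

If $\tau=1$, we skip the second stage and set $\hat\epsilon=0$. Otherwise, the TX dwells on $B$ independent $R'$-armed patterns, where $R'$ is the power of two in $[30n/B,\,60n/B)$. Let $\mathbf Y(\omega)\in\mathbb C^B$ collect the outputs. The RX chooses $\hat\epsilon$ to maximize $\|\mathbf Y(\omega)\|_{(K)}$ over $16\tau$ equally spaced frequencies in $[0,2\pi)$.

In the third stage, the RX retains only the *energy* of each dwell,

$$E=\frac{|Y(\hat\epsilon)|^2-1}{\tau}.$$

Given $\hat\epsilon$, its mean is $\kappa|U(\mathbf w)|^2$. The factor $\kappa\in[0,1]$ is the same for all these dwells, and the RX need not know it.

### B. The array as its own phase reference

All antennas share one oscillator, so interference between two parts of the array is unaffected by its phase. We exploit this through the polarization identity, as in [7], and through a fixed reference, as in [9]. Placing the reference on its own antennas keeps every pattern two-bit.

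Take a two-bit pattern $\mathbf w$ and disjoint sets $\mathcal P,\mathcal P'\subset\mathcal G$. For each $(\lambda,\lambda')\in\mathcal Q^2$, multiply the entries on $\mathcal P$ by $\lambda$ and those on $\mathcal P'$ by $\lambda'$. Send the resulting pattern for $r$ dwells. The *test* $Z(\mathbf w;\mathcal P,\mathcal P')$ is the average of $\lambda\overline{\lambda'}E$ over these $16r$ dwells. Only one cross term survives the average over $(\lambda,\lambda')$, so the mean of the test is

$$\kappa\,U(\mathbf w_{\mathcal P})\overline{U(\mathbf w_{\mathcal P'})}. \tag{9}$$

Assign each antenna independently and uniformly to one of three parts $\mathcal P_1,\mathcal P_2,\mathcal P_3$. Draw a reference $\mathbf b$ and probes $\mathbf p_1,\dots,\mathbf p_m$ with IID uniform entries in $\mathcal Q$. Put $\beta_k=U(\mathbf b_{\mathcal P_k})$. For each probe $\mathbf p$, run the following four tests on fresh dwells.

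| Test | Mean |
|---|---|
| $Z_1=Z(\mathbf b_{\mathcal P_1}+\mathbf p_{\mathcal P_1^c};\,\mathcal P_1^c,\mathcal P_1)$ | $\kappa\,U(\mathbf p_{\mathcal P_1^c})\,\overline{\beta_1}$ |
| $Z_2=Z(\mathbf b;\,\mathcal P_3,\mathcal P_2)$ | $\kappa\,\beta_3\overline{\beta_2}$ |
| $Z_3=Z(\mathbf p_{\mathcal P_1}+\mathbf b_{\mathcal P_1^c};\,\mathcal P_1,\mathcal P_2)$ | $\kappa\,U(\mathbf p_{\mathcal P_1})\,\overline{\beta_2}$ |
| $Z_4=Z(\mathbf b;\,\mathcal P_3,\mathcal P_1)$ | $\kappa\,\beta_3\overline{\beta_1}$ |

The combination $Z_1Z_2+Z_3Z_4$ has mean $\gamma U(\mathbf p)$, where $\gamma=\kappa^2\overline{\beta_1\beta_2}\,\beta_3$ does not depend on the probe. It is therefore a coherent measurement of the whole channel. Stack these combinations and multiply by $\sqrt{n/m}$ to obtain

$$\tilde{\mathbf y}=\gamma\mathbf A\mathbf x+\tilde{\mathbf v},\qquad\mathbf A(l,i)=\sqrt{n/m}\;c_i(\mathbf p_l). \tag{10}$$

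The unknown factor $\gamma$ does not affect the loss (3).

**Algorithm 1: Drift-Link**

*Inputs:* $n,K,M,\rho,T$. *Output:* $\hat{\mathbf h}$. The constant $C_1$ is fixed in Appendix B.

1. **FindDirections.** Run the screening stage to get $\mathcal S$.
2. **EstimateCFO.** Run the second stage to get $\hat\epsilon$.
3. **AcquireChannel.** Set $m=\lceil C_1KL\rceil$ if $\tau\rho\ge1/2$, and $m=\lceil C_1K\rceil$ otherwise. Acquire (10) with $r=\lfloor B/(64m)\rfloor$.
4. **EstimateChannel.** If $\tau\rho\ge1/2$, apply $\lceil\log_2(1/\Psi)\rceil$ iterations of CoSaMP [17] with sparsity $K$ to (10). Otherwise, solve (10) by least squares on $\mathcal S$. Call the result $\hat{\mathbf x}$, and return $\hat{\mathbf h}=n^{-1/2}\sum_i\hat x_i\mathbf a_i$.

No pattern depends on the observations, so the scheme is open-loop. If $\Psi$ exceeds the constant $c_1$ of Appendix B, the guarantee below is trivial and any output will do.

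### C. Analysis of Drift-Link

**Theorem 3.** *Let $C_0KL\le M\le n$. For every $\epsilon$ and every channel with $P\ge\rho$, Drift-Link satisfies*

$$\ell(\hat{\mathbf h},\mathbf h)\le C(\Psi+\mathrm{tail}_K)$$

*with probability at least $0.9$. It uses only two-bit patterns, and a number of arithmetic operations that is polynomial in $n$ and $\log(2+\rho)$.*

*Proof.* See Appendix B.

For $\rho\ge1$, we have $\tau=1$, and the RX uses only $|y[t]|$. In that case, $O(K\log(en/K))$ magnitudes from a two-bit array give a loss of $O(1/\rho)$ on a $K$-sparse channel.

## VI. Extending Drift-Link to links with feedback

The converse relies on the TX not knowing the path directions. Since screening finds them without coherence, it suffices to report them once.

**Theorem 4.** *Let $K\le\sqrt n$, $C_0KL\le M\le n$ and $P\ge\rho$, and let the phase errors be arbitrary. A two-bit scheme with at most $M$ slots and one error-free feedback message of $2K$ indices achieves $\ell\le C(\Psi_0+\mathrm{tail}_K)$ with probability at least $0.9$.*

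*Proof.* We may assume that $\Psi_0$ and $\mathrm{tail}_K$ are below a small constant, since the claim is otherwise trivial. Run the screening stage. As $K\le\sqrt n$, we have $ne^{-10L}\le e^{-10}$. Thus, with probability at least $0.98$, all scores are within $\Delta$ and (8) holds. Condition on such an outcome.

Let $\mu=\max_i|x_i|$, so that $\mu^2\ge\|\mathbf x\|^2/(2K)$ and $\Delta\le\mu/4$. The index $i^*$ with the highest score satisfies $|x_{i^*}|\ge\mu/2$. The RX reports $\mathcal S$, with $i^*$ listed first.

For each $i\in\mathcal S$ and $\lambda\in\mathcal Q$, the TX sends a rounding of $(\mathbf a_{i^*}+\lambda\mathbf a_i)/\sqrt8$. This takes $8K$ slots. Let $y_{i,\lambda}$ be the observations. Set $\hat x_i=2\sum_\lambda\lambda|y_{i,\lambda}|^2$ on $\mathcal S$, and $\hat x_i=0$ elsewhere.

Without leakage or noise, $\hat x_i=\overline{x_{i^*}}x_i$. Leakage and noise change each $|y_{i,\lambda}|^2$ by at most $2\mu(|\Lambda|+|v|)+(|\Lambda|+|v|)^2$. Also $P+1\le2\Psi_0\mu^2\le\mu^2$. By (5),

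$$\mathbb E|\hat x_i-\overline{x_{i^*}}x_i|^2\le C\mu^2(P+1).$$

Summing over $\mathcal S$ and dividing by $|x_{i^*}|^2\|\mathbf x\|^2$ gives at most $CK(P+1)/(nP)\le C\Psi_0$. Markov's inequality, (8) and (3) finish the proof. ∎

For $\rho\le1$, we have $\Psi_0\le2KL/(M\rho)$. In the range of Theorems 1 and 4, feedback thus shortens training by a factor of order at least $1/(T\rho L)$. In coherent CS, by contrast, adaptivity improves the minimax error by at most a logarithmic factor [18].

## VII. Conclusions and future work

We have determined the minimax loss of open-loop beam training under CFO and phase noise, up to constants, for $K\ge2$ and $C_0KL\le M\le n$. The offset leaves the rate unchanged. Phase noise adds the term $K/(MT\rho^2)$, which is the cost of learning the relative phases of the paths.

Three questions remain. We do not know the exact constant in the phase noise term, the rate for $M\gg n$, or whether Kronecker codebooks can attain the rate. Our constants are large, and we make no claim about numerical performance at present array sizes.

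## Appendix A: Proof of Theorem 2

### Proof of Lemma 1

*Step 1: Contraction.* For $z\in\mathbb C$, let $W$ be the channel that maps a unit-modulus input $\Theta$ to $Y=z\Theta+\mathcal{CN}(0,1/2)$. Put $\eta(z)=\min\{1,24|z|^2\}$. We claim that every Markov chain $\sigma\to\Theta\to Y$ satisfies

$$I(\sigma;Y)\le\eta(z)\,I(\sigma;\Theta). \tag{11}$$

The output laws for any two inputs have $\chi^2$ divergence at most $e^{16|z|^2}-1$. For input laws $\pi,\pi'$ with $f=d\pi/d\pi'-1$, we have

$$\pi W(y)-\pi'W(y)=\int f(\Theta)\,[W(y|\Theta)-\pi'W(y)]\,d\pi'(\Theta).$$

The Cauchy–Schwarz inequality and the convexity of $\chi^2$ give

$$\chi^2(\pi W\|\pi'W)\le(e^{16|z|^2}-1)\,\chi^2(\pi\|\pi').$$

Data processing gives the same bound with factor $1$, and $\min\{1,e^{16|z|^2}-1\}\le\eta(z)$. The bound transfers to relative entropy through the identity [19]

$$D(\pi\|\pi')=\int_0^1\chi^2\big(\pi\,\|\,(1-s)\pi+s\pi'\big)\,\frac{ds}{s}.$$

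Apply it to the conditional and unconditional laws of $\Theta$, and average over $\sigma$. This proves (11).

*Step 2: Splitting the observation.* Put $\Theta'_t=e^{\mathrm j\theta[t]}$ and $\Theta''_t=\sigma e^{\mathrm j\theta[t]}$. Give the RX the two signals

$$u_t\Theta'_t+v'[t]\qquad\text{and}\qquad d_t\Theta''_t+v''[t],$$

where the noises are independent $\mathcal{CN}(0,1/2)$ variables. Their sum is distributed as $y[t]$, so this can only increase the information. We now have $2M$ independent uses of channels of the type in Step 1.

*Step 3: Comparison with erasures.* We follow [11]. Let $Y$ be one output, with input $\Theta$ and coefficient $\eta$, and let $O$ denote all other outputs. Applying (11) conditionally on $O$ gives

$$I(\sigma;Y,O)\le I(\sigma;O)+\eta\,I(\sigma;\Theta\mid O).$$

The right side is the information obtained when $Y$ is replaced by a channel that reveals $\Theta$ with probability $\eta$ and erases it otherwise. Replace all $2M$ channels in turn. It follows that

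$$I(\sigma;\mathbf y)\le\mathbb E_{\mathcal T',\mathcal T''}\,I\big(\sigma;(\Theta'_s)_{s\in\mathcal T'},(\Theta''_t)_{t\in\mathcal T''}\big), \tag{12}$$

where the random sets $\mathcal T'$ and $\mathcal T''$ are independent, with $\Pr\{s\in\mathcal T'\}=\eta(u_s)$ and $\Pr\{t\in\mathcal T''\}=\eta(d_t)$.

*Step 4: Forgetting.* We show that for fixed sets, the information in (12) is at most

$$3\sum_{s\in\mathcal T'}\sum_{t\in\mathcal T''}e^{-|s-t|/T}. \tag{13}$$

In the packet model, the information is zero unless some packet contains samples of both types. In that case it is at most $\log2$, whereas (13) is at least $3/e>\log2$.

In the Wiener model, order the revealed samples by time, breaking ties arbitrarily. The first sample is uniform on the circle, and is independent of $\sigma$ and of the ratios of successive samples. These ratios are independent given $\sigma$. The total information is therefore at most the sum of the informations in the individual ratios.

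A ratio of two samples of the same type is independent of $\sigma$. A ratio of samples of different types, taken at times $s$ and $t$, equals $\sigma e^{\mathrm j\phi}$ with $\phi\sim\mathcal N(0,|s-t|/T)$. Put $q=e^{-|s-t|/T}$. By Parseval's identity, the $\chi^2$ divergence of $e^{\mathrm j\phi}$ from the uniform law is $2\sum_{k\ge1}q^{k^2}\le2q/(1-q)$. The ratio thus carries information at most

$$\min\{\log2,\ 2q/(1-q)\}\le3q.$$

This proves (13). Taking expectations in (12) gives (4), since $3\cdot24^2=1728$. ∎

### Proof of Theorem 2(a)

The patterns are independent of the channel, so we condition on them throughout.

*The prior.* Let $k=K-1$ and $J=\lfloor n/(2k)\rfloor$, so that $J\ge n/(4k)\ge8$. Choose disjoint subsets $\mathcal G_0,\dots,\mathcal G_k$ of $\mathcal G$, with $|\mathcal G_0|=\lceil n/2\rceil$ and $|\mathcal G_l|=J$ for $l\ge1$. Draw each $i_l$ uniformly from $\mathcal G_l$, and draw uniform signs $\sigma_1,\dots,\sigma_k$, all independently. For $0<\alpha\le1/2$, set

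$$\mathbf x=\sqrt{n\rho}\left(\sqrt{1-\alpha}\;\mathbf e_{i_0}+\sqrt{\alpha/k}\,\sum_{l=1}^k\sigma_l\mathbf e_{i_l}\right).$$

This channel is $K$-sparse, with $P=\rho$. For $l\ge1$, define

$$d_{l,t}=\sqrt{n\rho\alpha/k}\;c_{i_l}(\mathbf w_t),\qquad u_{l,t}=U(\mathbf w_t)-\sigma_ld_{l,t}.$$

For each $l$, the sequences $u_{l,\cdot}$ and $d_{l,\cdot}$ are independent. The signs cancel all cross terms, so (2) gives, for every $t$,

$$\sum_l\mathbb E|d_{l,t}|^2\le4\alpha\rho,\qquad\mathbb E|u_{l,t}|^2\le2\rho+4\alpha\rho\le4\rho. \tag{14}$$

*Reduction to labels.* Call $(i_l,\sigma_l)$ the $l$-th label, for $1\le l\le k$. Given an estimate, let $\tilde{\mathbf x}$ be the point in the support of the prior that is closest to it in the loss $\ell$. Let $N_e$ be the number of labels of $\tilde{\mathbf x}$ that are wrong.

If $\tilde i_0=i_0$, the normalized inner product of $\tilde{\mathbf x}$ and $\mathbf x$ lies in $[0,1-\alpha N_e/k]$. Otherwise its modulus is at most $1/2$. In both cases, $\ell(\tilde{\mathbf x},\mathbf x)\ge\alpha N_e/k$.

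The quantity $\sqrt{2\ell}$ is the Frobenius distance between two rank-one projections, so $\sqrt\ell$ obeys the triangle inequality. Hence $\ell(\hat{\mathbf h},\mathbf h)\ge\alpha N_e/(4k)$. If $\mathbb EN_e\ge0.4k$, then $\Pr\{N_e\ge k/5\}\ge1/4$. It follows that

$$\mathbb EN_e\ge0.4k\ \text{ for every scheme}\quad\Longrightarrow\quad\mathcal E^\star\ge\alpha/20. \tag{15}$$

*The phase noise term.* Let $T<\infty$. Let $I_l$ be the mutual information between $\sigma_l$ and $\mathbf y$, conditioned on all the indices and the other signs. We have $\sum_{s\in\mathbb Z}e^{-|s|/T}\le1+2T\le3T$. Lemma 1, independence and (14) give

$$\sum_lI_l\le C_\star\sum_{s,t}e^{-|s-t|/T}\sum_l\mathbb E|u_{l,s}|^2\,\mathbb E|d_{l,t}|^2\le48C_\star\,\alpha MT\rho^2.$$

Choose $\alpha=\min\{1/2,\ k/(2400C_\star MT\rho^2)\}$, so that the average of the $I_l$ is at most $0.02$. By Pinsker's and Jensen's inequalities, any estimate of $\sigma_l$ is wrong with probability at least $1/2-\sqrt{I_l/2}$. The average error probability is therefore at least $0.4$, and (15) applies. This argument already gives the support to the RX.

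*The coherent term.* This is a Fano argument, as in [2]. Give the RX $\theta$ and $i_0$. By (14) and the Gaussian capacity bound, $\mathbf y$ carries at most $4\alpha M\rho$ nats about the labels. The labels are independent, so this also bounds the sum of the informations about the individual labels.

Choose $\alpha=\min\{1/2,\ k\log(2J)/(16M\rho)\}$. Each label is uniform on $2J\ge16$ values. By Fano's inequality, the average error probability is at least

$$1-\frac{\frac14\log(2J)+\log2}{\log(2J)}\ge\frac12.$$

Thus (15) applies again. Since $k\ge K/2$ and $\log(2J)\ge\log(n/(2K))\ge L/2$, the larger of the two bounds is at least $c\min\{1,\Psi\}$. ∎

### Proof of Theorem 2(b)

Use $K$ disjoint sets of size $\lfloor n/K\rfloor$, with one uniform index and one uniform sign for each. Put $\mathbf x=\sqrt{n\rho/K}\sum_{l=1}^K\sigma_l\mathbf e_{i_l}$. Both quantities in (14) are now at most $2\rho$, so $\sum_lI_l\le12C_\star MT\rho^2$.

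Let $\boldsymbol\Gamma$ be the conditional mean of $\boldsymbol\sigma\boldsymbol\sigma^T$ given $\mathbf y$ and the indices. Given the same data, the mean of $1-\ell$ is at most

$$\frac{\|\boldsymbol\Gamma\|_{\rm op}}{K}\le\frac{1+\|\boldsymbol\Gamma-\mathbf I\|_F}{K}.$$

For $l'\ne l$, condition further on all signs except $\sigma_l$. Jensen's and Pinsker's inequalities then give $\mathbb E\,\boldsymbol\Gamma(l,l')^2\le2I_l$. Hence $\mathbb E\|\boldsymbol\Gamma-\mathbf I\|_F^2\le24C_\star KMT\rho^2$, and the claim follows. ∎

## Appendix B: Proof of Theorem 3

We use two standard results.

**Isometry [20].** The matrix $\mathbf A$ is $m^{-1/2}$ times a matrix with IID uniform entries in $\mathcal Q$, multiplied by a unitary matrix. For a fixed $\mathbf u$, we have $\mathbb E\|\mathbf A\mathbf u\|^2=\|\mathbf u\|^2$, and Bernstein's inequality gives exponential concentration. The covering argument of [20], applied over $\mathbb C$, yields a universal $C_1$ for which each statement below holds with probability at least $0.99$.

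- If $m\ge C_1KL$, the restricted isometry constant of $\mathbf A$ of order $4K$ is at most $0.1$.
- If $m\ge C_1K$, a fixed set of $2K$ columns of $\mathbf A$ has smallest singular value at least $1/2$.

**CoSaMP [17].** Suppose that the restricted isometry constant of order $4K$ is at most $0.1$ and that $\mathbf u$ is $K$-sparse. After $p$ iterations on the data $\mathbf A\mathbf u+\mathbf e$, the error is at most $2^{-p}\|\mathbf u\|+15\|\mathbf e\|$.

We fix $c_0$ in Lemma 4, and then take $c_1$ small and $C_0$ large. Since $\ell\le1$, we may assume $\Psi\le c_1$ and $\mathrm{tail}_K\le c_1$.

If $\tau=1$, then $M/\tau\ge C_0KL$. If $\tau>1$, then $\tau\le c_0T$ and $\tau\rho\le1$, so $M/\tau\ge M\rho\ge KL/c_1$. In both cases,

$$B\ge\frac{M}{16\tau},\qquad B\ge C_2KL, \tag{16}$$

where $C_2$ is as large a constant as we wish. In particular, $1\le R'\le n$ and $r\ge1$.

For a dwell with response $U$ that starts at $t_0$, write

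$$Y(\omega)=\sqrt\tau\,e^{\mathrm j(\epsilon t_0+\theta[t_0])}G(\omega)\,U+V(\omega),\qquad G(\omega)=\frac1\tau\sum_{s=0}^{\tau-1}e^{\mathrm j((\epsilon-\omega)s+\theta[t_0+s]-\theta[t_0])}, \tag{17}$$

where $V(\omega)\sim\mathcal{CN}(0,1)$. Put $F(\omega)=\tau^{-1}\sum_{s=0}^{\tau-1}e^{\mathrm j\omega s}$. For all $\omega$,

$$|G(\omega)-F(\epsilon-\omega)|\le\delta:=\frac1\tau\sum_{s=0}^{\tau-1}|\theta[t_0+s]-\theta[t_0]|,\qquad\mathbb E\,\delta^2\le c_0. \tag{18}$$

Indeed, $\delta=0$ if $\tau=1$ or in the packet model, and otherwise $\mathbb E\delta^2\le\tau/T$.

**Lemma 4.** *With probability at least $0.99$, $|F(\epsilon-\hat\epsilon)|\ge3/4$.*

*Proof.* This is trivial for $\tau=1$, so let $\tau>1$. Let $\mathbf U=(U_k)_{k=1}^B$ be the responses in the second stage. We first show that, with probability at least $0.998$,

$$\|\mathbf U\|_{(K)}^2\ge10^{-4}BP. \tag{19}$$

Let $\mathcal H_1=\{i\in\mathcal H:|x_i|^2\ge\|\mathbf x\|^2/(4K)\}$. As $\mathrm{tail}_K\le1/2$, this set carries at least a quarter of the energy of $\mathbf x$. By (16), each $i\in\mathcal H_1$ satisfies $|x_i|/(4\sqrt{R'})\ge6\sqrt P$.

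Say that dwell $k$ *serves* $i\in\mathcal H_1$ if $i$ is its only arm in $\mathcal H$ and $|U_k|\ge|x_i|/(4\sqrt{R'})$. By Lemma 2 and (16), this has probability at least

$$0.93\,\frac{R'}{2n}-\frac{KR'^2}{n^2}\ge\frac{R'}{4n}.$$

So $i$ is left unserved with probability at most $e^{-BR'/(4n)}\le e^{-7.5}$. By Markov's inequality, the served indices carry half the energy of $\mathcal H_1$ with probability at least $0.998$. Distinct indices are served by distinct dwells. Hence $\|\mathbf U\|_{(K)}^2\ge\|\mathbf x\|^2/(128R')$, which gives (19).

Next, (17) and (18) give, for every $\omega$,

$$\Big|\,\|\mathbf Y(\omega)\|_{(K)}-\sqrt\tau\,|F(\epsilon-\omega)|\,\|\mathbf U\|_{(K)}\Big|\le\Big(\tau\sum_k\delta_k^2|U_k|^2\Big)^{1/2}+\|\mathbf V(\omega)\|_{(K)}. \tag{20}$$

The phases are independent of the patterns, so $\mathbb E\sum_k\delta_k^2|U_k|^2\le2c_0BP$. Take $c_0=10^{-10}$. By Markov's inequality and (19), the first term on the right is at most $\sqrt\tau\|\mathbf U\|_{(K)}/20$, outside a further event of probability $0.001$.

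For a fixed frequency and a fixed set of $K$ dwells, $\mathbb E\exp(\frac12\sum|V_k|^2)=2^K$. There are at most $(eB/K)^K\le e^{KL}$ such sets and $16\tau$ frequencies. Also $\log\tau\le L$, because $\tau\le1/\rho\le M/K\le n/K$. A union bound gives $\|\mathbf V(\omega)\|_{(K)}^2\le CKL$ on the whole grid with probability at least $0.999$.

On the other hand, (16) and (19) give $\tau\|\mathbf U\|_{(K)}^2\ge cM\rho\ge cKL/c_1$. For small $c_1$, the second term in (20) is therefore also at most $\sqrt\tau\|\mathbf U\|_{(K)}/20$.

The grid point $\omega$ nearest to $\epsilon$ modulo $2\pi$ has $|F(\epsilon-\omega)|\ge\cos(\pi/32)>0.99$. By (20), the maximizer has $|F(\epsilon-\hat\epsilon)|\ge0.99-0.2>3/4$. ∎

From now on, condition on an outcome of the first two stages for which Lemma 4 and (8) hold.

**Lemma 5.** *With probability at least $0.97$, we have $\gamma\ne0$ and $\|\tilde{\mathbf v}\|^2\le C\Psi|\gamma|^2\|\mathbf x\|^2$.*

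*Proof.* In (17), the noise is circularly symmetric, and $G$ depends only on the phase increments within the dwell. Given the patterns, the energies in the third stage are therefore independent. Each has mean $\kappa|U|^2$, where $\kappa=\mathbb E|G(\hat\epsilon)|^2$. By (18) and Lemma 4, $\kappa\ge(3/4-\sqrt{c_0})^2\ge1/4$.

Put $\nu=(\tau\rho)^{-1}+(\tau\rho)^{-2}$. The variance of an energy is

$$|U|^4\operatorname{Var}\big(|G(\hat\epsilon)|^2\big)+\frac{2\kappa|U|^2}{\tau}+\frac1{\tau^2}\le\nu\,(|U|^2+P)^2. \tag{21}$$

Here we used $P\ge\rho$. The first term vanishes if $\tau=1$, and $\nu\ge1$ if $\tau>1$.

By (16), $\nu/r\le Cm\tau\nu/M$. If $\tau\rho\ge1/2$, then $\tau\nu\le3/\rho$ and $m\le CKL$. Otherwise $m\le CK$, and $\tau\ge\frac12\min\{c_0T,1/\rho\}$ gives

$$\tau\nu\le\frac3\rho+\frac2{c_0T\rho^2}.$$

In both cases, $\nu/r\le C\Psi$.

For a probe $\mathbf p$, let $W=\sum_{k=1}^3\big(|U(\mathbf p_{\mathcal P_k})|+|\beta_k|\big)$. Khintchine's inequality gives $\mathbb EW^8\le CP^4$. Every response in the four tests has modulus at most $W$. Given the patterns, the four tests are independent. By (9) and (21), their means have modulus at most $W^2$, and their variances are at most $(\nu/r)(W^2+P)^2$. The formula for the variance of a product of independent variables then gives

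$$\mathbb E\,|Z_1Z_2+Z_3Z_4-\gamma U(\mathbf p)|^2\le C\left(\frac\nu r+\frac{\nu^2}{r^2}\right)\mathbb E(W^2+P)^4\le C\Psi P^4.$$

Thus $\|\tilde{\mathbf v}\|^2\le Cn\Psi P^4$ with probability at least $0.99$.

It remains to bound $|\gamma|$ from below. Averaging over the partition and the reference, $\operatorname{Re}\beta_k$ is a sum of independent centered terms. Their total variance is $P/6$, and each is bounded by $\|\mathbf h\|_\infty/\sqrt n$. Moreover,

$$\frac{\|\mathbf h\|_\infty}{\|\mathbf h\|}\le\sqrt{K/n}+\sqrt{\mathrm{tail}_K}\le C_0^{-1/2}+c_1^{1/2}.$$

By the Berry–Esseen theorem, the distribution function of $\operatorname{Re}\beta_k/\sqrt{P/6}$ is within $C(C_0^{-1/2}+c_1^{1/2})$ of the standard normal one. Hence, with probability at least $0.98$, $|\beta_k|^2\ge cP$ for all three $k$. On this event, $|\gamma|^2\|\mathbf x\|^2\ge cnP^4$. ∎

*Completion of the proof.* Suppose first that $\tau\rho\ge1/2$. Write

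$$\tilde{\mathbf y}=\mathbf A(\gamma\mathbf x_{\mathcal H})+(\tilde{\mathbf v}+\gamma\mathbf A\mathbf x_{\mathcal H^c}).$$

With probability at least $0.99$, $\|\mathbf A\mathbf x_{\mathcal H^c}\|\le10\|\mathbf x_{\mathcal H^c}\|$. The first isometry statement, the CoSaMP bound and Lemma 5 give

$$\|\hat{\mathbf x}-\gamma\mathbf x\|^2\le C(\Psi+\mathrm{tail}_K)\,|\gamma|^2\|\mathbf x\|^2. \tag{22}$$

Suppose instead that $\tau\rho<1/2$. Then $\rho<1/2$, so $\Psi_0\le2\Psi$. The set $\mathcal S$ is independent of $\mathbf A$. By the second isometry statement,

$$\|\hat{\mathbf x}-\gamma\mathbf x_{\mathcal S}\|\le2\|\tilde{\mathbf v}\|+2|\gamma|\,\|\mathbf A\mathbf x_{\mathcal S^c}\|.$$

With probability at least $0.99$, $\|\mathbf A\mathbf x_{\mathcal S^c}\|\le10\|\mathbf x_{\mathcal S^c}\|$. Together with (8) and Lemma 5, this gives (22) again.

By (3), the bound (22) implies the claimed loss. In either case, the failure probabilities sum to at most $0.07$. The computation consists of medians, Fourier sums, and either one least squares solution or $O(\log(1/\Psi))$ CoSaMP iterations. Since $1/\Psi\le n\rho$, the operation count is as stated. ∎
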